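\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\npi}{\boldsymbol{\pi}}
\newcommand{\fe}{\mathsf{e}}
\newcommand{\fr}{\mathsf{r}}
\newcommand{\fn}{\mathsf{n}}
\newcommand{\fk}{\mathsf{k}}
\newcommand{\PG}{\operatorname{P\text{-}Gap}}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
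\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}
\newcommand{\epf}{\hfill$\square$\medskip}
\allowdisplaybreaks

\title{THE PSEUDO-SPECTRAL GAP IS CORRECT UP TO A CONSTANT
FOR GAUSSIAN INTERACTIONS BETWEEN LOG-CONCAVE OR FINELY DISCRETE COORDINATES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Adaptive Random Scan Gibbs Sampler chooses its selection probabilities by
maximising the pseudo-spectral gap. This is the $L_2$-spectral gap that the
sampler would have if the target were a Gaussian with the same covariance.

We prove that the true and the pseudo-spectral gap of the coordinate-wise sampler
agree up to a universal constant, for all selection probabilities, on a class of
continuous, discrete and mixed targets. The targets are Gaussian densities with
respect to a product measure. Each factor is a log-concave density, a log-concave
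weight on a fine grid, or a measure that becomes log-concave after slight Gaussian
smoothing. The grid spacing or smoothing scale must be smaller than the
corresponding conditional standard deviation of the Gaussian, by a factor
polylogarithmic in the dimension and the condition number. There is no further
restriction on the correlations. For these targets the pseudo-optimal selection
probabilities are therefore optimal up to a universal constant.

The proof combines a new covariance inequality of Brascamp--Lieb type with the
recently proved Kannan--Lov\'asz--Simonovits inequality. A lattice Gaussian shows
that some logarithmic factor in the condition on the grid is necessary.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A Markov Chain Monte Carlo algorithm approximates expectations under a target
distribution $\pi$ by averages along a Markov chain. The user normally has a family
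of kernels to choose from, and needs a criterion for the choice that can be
evaluated from the output.

The Random Scan Gibbs Sampler (RSGS) on $\R^d$ redraws coordinate $i$ from its full
conditional with probability $p_i$. Here the parameter to be tuned is
$p=(p_1,\dots,p_d)$ \cite{LC,LRR}. One would like to maximise the $L_2$-spectral
gap $\Gap(p)$, but it is rarely available. For Gaussian targets it is an explicit
function of the covariance matrix \cite{Amit,RS,CLR}. Chimisov, {\L}atuszy\'nski \&
Roberts \cite{CLR} apply the same formula to an arbitrary target, call the result
the {\it pseudo-spectral gap} $\PG(p)$, and maximise it adaptively. They motivate
this by asymptotic normality of posteriors. They also report gains for truncated
Gaussians and for a target with discrete components, where that motivation does not
apply.

We ask when the covariance matrix really determines the spectral gap. The
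inequality $\Gap(p)\le\PG(p)$ always holds, so the question is whether a nonlinear
function can relax much more slowly than all linear ones. We consider targets
\begin{equation}\label{eq:target}
\pi(\dd x)\ \propto\ \exp\left(-\tfrac12x^\tp Jx\right)\prod_{i=1}^d\nu_i(\dd x_i),
\end{equation}
where $J$ is positive definite and linear terms are absorbed into the measures
$\nu_i$. This form includes Gaussians truncated to boxes, latent Gaussian models,
lattice Gaussians and linear regression with independent priors. Our main result,
Theorem \ref{thm:main}, is that
\[
c\,\PG(p)\ \le\ \Gap(p)\ \le\ \PG(p)\qquad\text{for every }p,
\]
with $c>0$ universal. The assumption is that each $\nu_i$ departs from
log-concavity only on a scale smaller than $J_{ii}^{-1/2}$ by a polylogarithmic
factor; see {\bf (A1)} and {\bf (A2)} below. The coordinates may be unbounded, the
target may be far from normal, and the chain may be very slow.

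For continuous strongly log-concave targets, Ascolani, Lavenant \& Zanella
\cite{ALZ} bound the rate of the uniform scan in terms of curvature, and Power
\cite{Power} does so for all $p$. When every $\nu_i$ has a log-concave density,
their results show that the RSGS for \eqref{eq:target} is at least as fast as for
$N(0,J^{-1})$. This one-sided bound can be much smaller than $\PG(p)$, and its
proof uses transport maps that are not available for discrete coordinates. For
uniform distributions on convex bodies, Kook \& Vempala \cite{KV} bound the gap
with polynomial factors in the dimension.

For binary coordinates, \eqref{eq:target} is an Ising model. The spectral
conditions of \cite{BB,EKZ} restrict the operator norm of $J$, which can be $d$
times its largest diagonal entry. A single large eigenvalue is allowed in
\cite{AKV} and by Mikulincer \& Sohn \cite{MS}. Guo, Spielman \& Zhang \cite{GSZ}
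give a criterion in terms of the top eigenvalue of the entrywise hyperbolic tangent
of the interaction matrix. These are sufficient conditions for fast mixing of
binary spins. Chen \& Wang \cite{CW} prove discrete Brascamp--Lieb inequalities on
the lattice under pointwise curvature conditions. Our assumptions neither contain
these conditions nor aim to replace them. Our purpose is to identify the gap, up to
a constant, whether it is large or small. The scale in {\bf (A2)} is related to the
smoothing parameter of lattice Gaussians \cite{MR}.

The paper is organised as follows. Section \ref{sec:gap} recalls the two gaps and
the results we use. The main theorem is stated in Section \ref{sec:main}, and
Section \ref{sec:examples} gives examples and a counterexample. In Section
\ref{sec:local} we study the target conditioned on a noisy observation of itself.
Section \ref{sec:global} derives the main theorem from that analysis, and Section
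\ref{sec:discussion} discusses its limits. Proofs not given in the text are in the
Supplementary Material, Section \ref{sec:supp}.

\section{RSGS spectral gap and pseudo-spectral gap}\label{sec:gap}

Throughout, $c,C>0$ and the constants in $O(\cdot)$ are universal and may change
from line to line. For symmetric matrices, $\preceq$ is the positive semidefinite
order. The number $3.14\ldots$ is written $\npi$.

Let $Pr_if=\E_\pi[f\mid x_{-i}]$. For a probability vector $p$ with positive
entries, the RSGS kernel is $P_p=\sum_ip_iPr_i$. It is a positive semidefinite
operator on $L_2(\pi)$, so
\[
\Gap(p)=\inf_f\frac{\cE_p(f)}{\Var_\pi f},\qquad
\cE_p(f)=\sum_ip_i\,\E_\pi\Var(f\mid x_{-i}).
\]
We write $\cE(f)$ for the same sum with every $p_i$ replaced by one. For a positive
definite matrix $M$ put
\begin{equation}\label{eq:gamma}
\gamma_M(p)=\lambda_{\min}\big(\diag(p_i/M_{ii})\,M\big)
=\max\big\{\gamma:\ \gamma M^{-1}\preceq\diag(p_i/M_{ii})\big\}.
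\end{equation}
This is the spectral gap for the target $N(0,M^{-1})$ \cite[Theorem 2]{CLR}. Since
$(M^{-1})_{ii}\ge1/M_{ii}$, we have $\gamma_M(p)\le\min_ip_i$.

\begin{definition}[Pseudo-spectral gap, \cite{CLR}]
Let $\pi$ have positive definite covariance matrix $\Sigma$, and let
$Q=\Sigma^{-1}$. Then $\PG(p)=\gamma_Q(p)$. Its maximiser $p^{\rm opt}$ is called
pseudo-optimal.
\end{definition}

\begin{lemma}\label{lem:upper}
For every such $\pi$ and every $p$ there is a non-constant linear function $\ell$
with $\cE_p(\ell)\le\PG(p)\Var_\pi\ell$. Hence $\Gap(p)\le\PG(p)$.
\end{lemma}

\pf{Lemma \ref{lem:upper}}
The best affine predictor of $x_i$ from $x_{-i}$ has mean squared error
$1/Q_{ii}$, so $\E\Var(x_i\mid x_{-i})\le1/Q_{ii}$. Thus
$\cE_p(\theta\cdot x)\le\sum_ip_i\theta_i^2/Q_{ii}$. Divide by
$\theta^\tp\Sigma\theta$ and minimise over $\theta$.\epf

We use Pr\'ekopa's theorem that convolution preserves log-concavity \cite{Prekopa}.
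We also use three facts about a random vector $Y$ in $\R^d$ with density $e^{-U}$,
where $U$ is smooth and convex.

\begin{description}
\item[(F1)] If $\nabla^2U\succeq M^{-1}$ for a constant positive definite matrix
$M$, then $\Var g(Y)\le\E[\nabla g^\tp M\nabla g]$ for all smooth $g$ \cite{BL}.
\item[(F2)] $\Var g(Y)\le C\,\E[\nabla g^\tp\Cov(Y)\nabla g]$ for all smooth $g$.
This is the Kannan--Lov\'asz--Simonovits inequality. It was proved in 2026,
following work of Song and Zhang; see \cite[Theorem 1.1]{BKL} and also \cite{BK}.
\item[(F3)] The functions $\nabla U\cdot\nabla\varphi-\Delta\varphi$, with
$\varphi\in C_c^\infty(\R^d)$, are dense among the mean-zero functions in
$L_2(e^{-U})$ \cite{CFM}.
\end{description}

\section{Pseudo-spectral gap for discrete and mixed targets}\label{sec:main}

Every measure $\nu_i$ in \eqref{eq:target} is assumed to have at least two points
in its support, and to integrate $e^{-\epsilon x^2}$ for all $\epsilon>0$.

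\begin{definition}[Resolution]
Such a measure $\nu$ has resolution $\delta>0$ if $\nu*N(0,\delta^2)$ has a
log-concave density. Equivalently, for every $h\in\R$, the probability measure
proportional to $e^{hx-x^2/(2\delta^2)}\nu(\dd x)$ has variance at most $\delta^2$.
\end{definition}

The equivalence follows by differentiating the log-density twice. The property is
preserved by translating $\nu$, by multiplying it by $e^{hx}$, and, by Pr\'ekopa's
theorem, by increasing $\delta$. A log-concave density has every resolution. An
arbitrary measure on an interval of length $2\delta$ has resolution $\delta$.

Let $1/\kappa$ be the smallest eigenvalue of the matrix
$\big(J_{ij}/\sqrt{J_{ii}J_{jj}}\big)$, so that $\kappa\ge1$. For a constant
$c_0>0$, consider the following conditions on a coordinate $i$.

\begin{description}
\item[(A1)] {\it Fine resolution.} The measure $\nu_i$ has resolution $\delta_i$,
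and $\delta_i^2J_{ii}\le c_0/\log^4(2d\kappa)$.
\item[(A2)] {\it Fine grid.} The measure $\nu_i$ is supported on consecutive points
of a grid of spacing $s_i$, its weights form a log-concave sequence, and
$s_i^2J_{ii}\le c_0/\log^5(2d\kappa)$.
\end{description}

\begin{theorem}\label{thm:main}
There are universal constants $c_0,c>0$ with the following property. Let $\pi$ be
of the form \eqref{eq:target}, and let each coordinate satisfy {\bf (A1)} or
{\bf (A2)}. Then, for all selection probabilities $p$,
\begin{enumerate}
\item[\rm(i)] $c\,\PG(p)\le\Gap(p)\le\PG(p)$;
\item[\rm(ii)] $\Gap(p)\ge c\,\gamma_J(p)$;
\item[\rm(iii)] $\Sigma\preceq4J^{-1}$.
\end{enumerate}
\end{theorem}

\noindent{\bf Remark.} Fact {\bf (F2)} is used once, for the lower bound in (i).
Klartag's earlier estimate \cite{Klartag} would give that bound with $c/\log(2d)$
in place of $c$. When all $\nu_i$ have log-concave densities, (ii) and (iii) are
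known with constant one \cite{Power,BL}.

\medskip
Let $\sigma^2_{as}(f)$ be the asymptotic variance of the ergodic averages of $f$
under $P_p$.

\begin{corollary}\label{cor:opt}
Under the assumptions of Theorem \ref{thm:main}, every $P_p$ has a positive
spectral gap, and
\[
\Gap(p^{\rm opt})\ge c\,\sup_p\Gap(p),\qquad
\sup_{f\in L_2(\pi)}\frac{\sigma_{as}^2(f)}{\Var_\pi f}\le
\frac2c\,\sup_{\ell\ \rm linear}\frac{\sigma_{as}^2(\ell)}{\Var_\pi\ell}.
\]
\end{corollary}

\pf{Corollary \ref{cor:opt}}
First, $\Gap(p^{\rm opt})\ge c\PG(p^{\rm opt})\ge c\PG(p)\ge c\Gap(p)$. Next, by the
spectral theorem, $\sigma^2_{as}(f)\le2\Var f/\Gap(p)$. For $\ell$ as in Lemma
\ref{lem:upper}, Jensen's inequality for the spectral measure gives
$\sigma_{as}^2(\ell)/\Var\ell\ge2/\PG(p)-1\ge1/\PG(p)$.\epf

\section{Motivating examples}\label{sec:examples}

\noindent{\bf Example 1.} If all $\nu_i$ have log-concave densities, {\bf (A1)}
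holds for every $J$. This covers every Gaussian truncated to a box, which is one of
the test problems in \cite{CLR}. It also covers a Gaussian field observed at each
site through a log-concave likelihood, such as Poisson counts with a logarithmic
link. Here (i) can be much stronger than (ii). As the box shrinks to a point,
$\PG(p)$ tends to $\min_ip_i$, while $\gamma_J(p)$ does not change.

\medskip\noindent{\bf Example 2.} Consider a linear regression with unit noise
variance and a design matrix $X$ of full column rank, so that $J=X^\tp X$. Let some
coefficients be integers, with independent flat, uniform, binomial, Poisson or
geometric priors. Let the others have independent log-concave priors on $\R$.
Theorem \ref{thm:main} applies if the columns belonging to the integer coefficients
have squared length at most $c_0/\log^5(2d\kappa)$. The observed responses are
arbitrary, and collinearity enters only through $\log\kappa$. By {\bf (A1)}, a
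coefficient may instead have any non-degenerate prior on $[-1,1]$, if its column
has squared length at most $c_0/\log^4(2d\kappa)$.

\medskip\noindent{\bf Example 3.} One might expect it to suffice that each full
conditional is spread over many grid points. This is false, because small effects
of the grid can add up over the coordinates.

\begin{proposition}\label{prop:counter}
Let $a=40/\log d$ and $J=a\big(I-\mathbf 1\mathbf 1^\tp/(d+1)\big)$, and let each
$\nu_i$ be the counting measure on $\mathbb Z+\frac12$. Then $\kappa=d$ and
$s_i^2J_{ii}\le40/\log d$. For all large $d$, the uniform scan has
$\PG\ge d^{-4}$, whereas $\Gap(p)\le5e^{-\sqrt d}$ for every $p$.
\end{proposition}

Thus the exponent $5$ in {\bf (A2)} cannot be replaced by any number below $1$.

\section{The localised target}\label{sec:local}

Rescale the coordinates so that $J$ has a small diagonal. Draw $X\sim\pi$ and
observe $Y=X+G$, where $G$ is standard normal. Decompositions of this kind are used
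in \cite{BB,EKZ,CE}. The proof of Theorem \ref{thm:main} has two steps.

\medskip\noindent{\bf Step 1.} Show that the RSGS for the law of $X$ given $Y$ is
fast, and that the covariance of this law is below $I$. The second statement says
that $Y$ is log-concave.

\medskip\noindent{\bf Step 2.} Convert a weighted Poincar\'e inequality for $Y$
into a bound on $\Gap(p)$, losing only a constant.

\medskip
The law of $X$ given $Y$ still contains the whole interaction $J$, whose norm may be
almost of order $d$. Moreover, a covariance bound $(1+o(1))I$ would not make $Y$
log-concave. These are the difficulties in Step 1, to which this section is devoted.

Let $\cC(n,a)$ be the class of probability measures on $\R^k$, $k\le n$, of the form
\begin{equation}\label{eq:class}
\rho(x)\prod_{i=1}^k\mu_i(\dd x_i),\qquad\rho(x)\propto e^{-x^\tp Ax/2},\qquad
A\succeq0,\quad\max_iA_{ii}\le a.
\end{equation}
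Here $\mu_i$ is a probability measure proportional to $e^{-x^2/2}\nu_i(\dd x)$, and
$\nu_i$ has resolution $1/\sqrt2$. The class is closed under translation, under
tilting by $e^{h\cdot x}$ and under conditioning on coordinates. We call a member
with covariance $\Sigma$ {\it $(\eta,\beta)$-regular} if
\[
\Var\Big(\sum_i\phi_i(x_i)\Big)\le\eta\sum_i\Var\phi_i(x_i)\quad
\text{for all }\phi_i,\qquad\text{and}\qquad\Sigma\preceq\beta(I+A)^{-1}.
\]
The first inequality is a form of spectral independence \cite{ALO}. The key fact is
that crude regularity implies sharp regularity.

\begin{proposition}\label{prop:boot}
There are universal constants $K,m_0,C$ with the following property. Let $m\ge m_0$
be an integer, let $n\le e^{m/8}$, and let $0<a\le a_m:=(3200K^2m^4)^{-1}$. If all
members of $\cC(n,(1+1/m)a)$ are $(2,8)$-regular, then all members of $\cC(n,a)$
are $(1+C/m,2)$-regular.
\end{proposition}

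In turn, sharp regularity implies crude regularity in twice the dimension. This
combines the local-to-global argument of \cite{ALO,CE} with Knabe's finite-size
argument \cite{Knabe}.

\begin{lemma}\label{lem:double}
Let $n\ge2$ and $0\le(\eta-1)(1+\log n)\le\frac14$. Suppose that all members of
$\cC(n,a)$ are $(\eta,2)$-regular. Then they satisfy $\cE(f)\ge\frac34\Var f$, and
all members of $\cC(2n-1,a)$ are $(2,8)$-regular.
\end{lemma}

Alternating the two statements leads to the following theorem. Put
\[
\Gamma_i(f)=\E\Cov(f,x_i\mid x_{-i}),\qquad
\bar v_i=\Gamma_i(x_i)=\E\Var(x_i\mid x_{-i}).
\]

\begin{theorem}\label{thm:local}
There is a universal constant $C_0$ with the following property. Let
$m\ge C_0\log(2d)$ be an integer. Consider a member of $\cC(d,a_m/3)$ with
$A\succeq e^{-m/2}I$ and covariance $\Sigma$, and put $N=I-\Sigma$. Then, for all
square integrable $f$ and all vectors $u$,
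\begin{enumerate}
\item[\rm(a)] $\Var f\le2\,\cE(f)$;
\item[\rm(b)] $\Sigma\preceq(I+A/2)^{-1}$;
\item[\rm(c)] $\big|\Cov(f,u\cdot x)-\sum_i(1+A_{ii})u_i\Gamma_i(f)\big|^2
\le C\,(u^\tp Nu)\,\cE(f)$;
\item[\rm(d)] $\sum_i(1-\bar v_i-CA_{ii})_+\,u_i^2\le C\,u^\tp Nu$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) complete Step 1. Parts (c) and (d) allow Step 2 to handle unequal
selection probabilities without a logarithmic loss.

\medskip\noindent{\bf Remark.} The proof compares $\Sigma^{-1}$ with $I+A$ plus a
diagonal matrix. This form is familiar from the adaptive TAP approximation
\cite{OW}. For binary spins and $A$ of rank one, a rigorous approximation of this
kind is obtained in \cite{MS} by Stein's method. There too it is combined with the
local-to-global argument.

\section{Spectral gap of the Random Scan Gibbs Sampler}\label{sec:global}

We first reduce {\bf (A2)} to {\bf (A1)}.

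\begin{lemma}\label{lem:grid}
Suppose that, for some value of $c_0$, Theorem \ref{thm:main} holds whenever all
coordinates satisfy {\bf (A1)}, with $\Sigma\preceq2J^{-1}$ in {\rm (iii)}. Then it
holds as stated, with smaller $c_0$ and $c$.
\end{lemma}

So let all coordinates satisfy {\bf (A1)}. Take $m=\lceil C_1\log(2d\kappa)\rceil$
and $a=a_m/3$, where the universal constant $C_1\ge C_0$ is so large that
$1\ge a\ge\kappa e^{-m/2}$. The assertions of the theorem are invariant under
rescaling of coordinates, so we may assume $J_{ii}=a$ for all $i$. Then
$J\succeq e^{-m/2}I$. If $c_0$ is small enough, {\bf (A1)} implies that every
$\nu_i$ has resolution $1/\sqrt2$.

Let $Y=X+G$ have density $e^{-U}$. The law of $X$ given $Y=y$ satisfies the
assumptions of Theorem \ref{thm:local} with $A=J$. We mark quantities computed under
this law by the index $y$. By differentiation and part (b),
\begin{equation}\label{eq:hess}
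\nabla^2U(y)=I-\Sigma_y=N_y\succeq(I+2J^{-1})^{-1}.
\end{equation}

\begin{proposition}\label{prop:transfer}
In this setting, let $0<\gamma\le\min_ip_i$. Suppose that, for all smooth $g$,
\begin{equation}\label{eq:wpi}
\gamma\Var g(Y)\le\sum_i\frac{p_i}a\,\E\big(\partial_ig(Y)\big)^2.
\end{equation}
Then $\Gap(p)\ge c\gamma$.
\end{proposition}

\pf{Proposition \ref{prop:transfer}}
Let $f=f(X)$ be bounded, and put $\bar f(y)=\E[f\mid Y=y]$. Further conditioning
reduces expected conditional variances, so
\begin{equation}\label{eq:cond}
\E\,\cE_Y(f)\le\cE(f)\le\cE_p(f)/\gamma.
\end{equation}
By Theorem \ref{thm:local}(a), $\E\Var(f\mid Y)\le2\cE_p(f)/\gamma$. It remains to
bound $\Var\bar f(Y)$, which we do by duality, as in \cite{CFM}.

For $\varphi\in C_c^\infty(\R^d)$ put $u_i=(p_i/a)\partial_i\varphi$ and
$g=\sum_i(u_i\partial_iU-\partial_iu_i)$. Integration by parts gives
$\E g^2=\sum_{i,j}\E[\partial_ju_i\,\partial_iu_j]+\E[u^\tp N_Yu]$. Each product
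$\partial_ju_i\,\partial_iu_j$ is nonnegative. Also
$\sum_i(p_i/a)\E(\partial_i\varphi)^2=\E[\varphi g]$ and $\E g=0$. Using
\eqref{eq:wpi} for $\varphi$, we obtain
\begin{equation}\label{eq:bochner}
\sum_i\E(\partial_iu_i)^2+\E[u^\tp N_Yu]\le\E g^2,\qquad
\sum_i\frac a{p_i}\,\E u_i^2\le\frac{\E g^2}\gamma.
\end{equation}
Since $\nabla\bar f(y)=\Cov_y(f,x)$, we have
$\E[\bar fg]=\E\Cov_Y(f,u(Y)\cdot x)$. By Theorem \ref{thm:local}(c),
\eqref{eq:cond} and \eqref{eq:bochner},
\begin{equation}\label{eq:split}
|\E[\bar fg]|\le2\sum_i\big|\E[u_i\,\Gamma_{i,Y}(f)]\big|
+C\big(\E g^2\cdot\cE_p(f)/\gamma\big)^{1/2}.
\end{equation}

Fix $i$ and condition on $(X_{-i},Y_{-i})$. Then $Y_i$ has a density $e^{-V}$ with
$V''=1-\Var(X_i\mid X_{-i},Y)$. The function $h(Y_i)=\E[f\mid X_{-i},Y]$ has
derivative $\Cov(f,X_i\mid X_{-i},Y)$, and its variance is at most
$\Var(f\mid X_{-i})$. Integration by parts in $y_i$ gives
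\[
\int u_ih'e^{-V}=\int h\,(V'u_i-\partial_iu_i)\,e^{-V},\qquad
\int(V'u_i-\partial_iu_i)^2e^{-V}=\int\big((\partial_iu_i)^2+V''u_i^2\big)e^{-V}.
\]
The function $V'u_i-\partial_iu_i$ has mean zero. By the Cauchy--Schwarz inequality,
\[
\big|\E[u_i\,\Gamma_{i,Y}(f)]\big|^2\le\E\Var(f\mid X_{-i})\cdot
\E\big[(\partial_iu_i)^2+(1-\bar v_{i,Y})u_i^2\big].
\]
Theorem \ref{thm:local}(d), the bounds \eqref{eq:bochner} and $p_i\ge\gamma$ give
\[
\sum_i\frac1{p_i}\E\big[(\partial_iu_i)^2+(1-\bar v_{i,Y})u_i^2\big]
\le\frac C\gamma\,\E g^2.
\]
Hence the sum in \eqref{eq:split} is also at most
$C(\E g^2\cdot\cE_p(f)/\gamma)^{1/2}$. By {\bf (F3)}, after a diagonal change of
variables, the functions $g$ are dense among the mean-zero functions. Therefore
$\Var\bar f(Y)\le C\cE_p(f)/\gamma$.\epf

\pf{Theorem \ref{thm:main}}
By Lemma \ref{lem:grid} we may work in the setting above. By \eqref{eq:hess} and
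{\bf (F1)},
\[
\Var g(Y)\le\E\big[\nabla g^\tp(I+2J^{-1})\nabla g\big].
\]
For linear $g$ this says $\Sigma+I\preceq I+2J^{-1}$, that is,
$\Sigma\preceq2J^{-1}$.

By \eqref{eq:gamma}, and since $\gamma_J(p)\le\min_ip_i$ and $a\le1$, we have
$\gamma_J(p)(I+2J^{-1})\preceq3\diag(p_i/a)$. So \eqref{eq:wpi} holds with
$\gamma=\gamma_J(p)/3$, and Proposition \ref{prop:transfer} gives (ii).

The target is equivalent to a product of non-degenerate measures, so $\Sigma$ is
invertible. From $Q\succeq J/2$ we get $Q_{ii}\ge a/2$. By \eqref{eq:gamma} again,
\[
\PG(p)\Cov(Y)=\PG(p)\,(\Sigma+I)\preceq3\diag(p_i/a).
\]
By \eqref{eq:hess}, $Y$ is log-concave. So {\bf (F2)} gives \eqref{eq:wpi} with
$\gamma=c\PG(p)$. Proposition \ref{prop:transfer} and Lemma \ref{lem:upper} now give
(i).\epf

\section{Discussion}\label{sec:discussion}

For targets \eqref{eq:target} whose coordinates satisfy {\bf (A1)} or {\bf (A2)},
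the criterion of \cite{CLR} predicts the spectral gap of every random scan up to a
universal constant. By \cite[Theorem 6]{CLR}, tuning the scan can gain at most a
factor $d$, and \cite[Example 1]{CLR} shows that gains of this order occur. On our
class the pseudo-optimal probabilities capture a fixed fraction of the best
possible gap.

The result has clear limits. We treat coordinate-wise updates only, and we have not
computed the constants. The interaction must be Gaussian, so the Poisson regression
and the Markov switching model simulated in \cite{CLR} are not covered. Our theorem
concerns the criterion that the adaptive algorithm optimises. It does not address
the convergence of the adaptation.

\medskip\noindent{\bf Open problem.} The smallest admissible exponent of the
logarithm in {\bf (A2)} lies between $1$ and $5$. Is it equal to $1$?

\section{SUPPLEMENTARY MATERIAL}\label{sec:supp}

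\subsection{Proof of Proposition \ref{prop:boot}}\label{sec:boot}

Tilting by $e^{\xi(Ax)_i}$ shifts the $i$th argument of $\rho$ by $\xi$. It changes
the measure very little, even when $|\xi|$ is large. We use such tilts to show that
conditional expectations given $x_i$ have controlled derivatives on a large complex
disc. They are then almost linear on the range that $x_i$ occupies, with errors that
are square summable over $i$.

Put
\[
\tau=e^{-m},\qquad\omega=K\sqrt m,\qquad R=20m\omega,\qquad
\text{so that}\quad aR^2\le\frac1{8m}.
\]
The constant $K\ge1$ is fixed below, and $m_0$ is then taken large. Fix a member of
$\cC(n,a)$, translated to have mean zero. Write
\[
t_i=(Ax)_i,\qquad v_i=\E x_i^2\le8,\qquad\hat v_i=v_i+\tau.
\]
We drop the index $i$ when only one coordinate is involved.

\medskip\noindent{\bf Preliminary estimates.} Every exponential tilt of our measure
is $(2,8)$-regular. Hence
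$\E e^{\theta\cdot x}\le\exp(4\theta^\tp(I+A)^{-1}\theta)$. It follows that
$\Xi_i=1+|x_i|+|t_i|/\sqrt a$ satisfies $\E e^{c\Xi_i^2}\le C$. For $z\in\mathbb C$
let
\[
\Lambda_i(z)=\frac{\rho(z,x_{-i})}{\rho(x)}
=\exp\Big(-(z-x_i)t_i-\tfrac12A_{ii}(z-x_i)^2\Big).
\]
The exponent has modulus at most $\sqrt a|z|\Xi_i+a|z|^2+2\sqrt a\,\Xi_i^2$. So
$\|\Lambda_i(z)\|_4\le Ce^{Ca|z|^2}$ for all $z$, and
$\E|\Lambda_i(z)-1|\le Cm^{-1/2}$ for $|z|\le3R$.

For square integrable $f$ not depending on $x_i$, and for $j\ne i$, define the
entire functions
\begin{align*}
L_i^f(z)&=\int f\,\rho(z,x_{-i})\prod_{l\ne i}\mu_l(\dd x_l)=\E[f\Lambda_i(z)],
\qquad w_i=L_i^1,\\
Z_{ij}(z,z')&=\int\rho(z,z',x_{-ij})\prod_{l\ne i,j}\mu_l(\dd x_l)
=\E\big[\Lambda_i(z)\Lambda_j(z')e^{-A_{ij}(z-x_i)(z'-x_j)}\big].
\end{align*}
The law of $x_i$ is $w_i\mu_i$, and $\E[f\mid x_i]=(L_i^f/w_i)(x_i)$. For an entire
function $L$ put $\|L\|_*=\sup_z|L(z)|e^{-|z|^2/R^2}$. From now on $L$ denotes an
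entire function with $\|L\|_*<\infty$. The bounds above, together with the
inequalities of H\"older, Cauchy and Jensen, give
\begin{gather}
\|L^f\|_*\le C\|f\|_2,\quad\|w'\|_*\le C,\quad\|zw\|_*\le CR,\quad
|Z_{ij}(z,z')|\le Ce^{(|z|^2+|z'|^2)/R^2},\label{eq:crude}\\
\sup_{|z|\le3R}|w-1|\le\frac C{\sqrt m},\qquad
\sup_{|z|\le2R}|w'|\le\frac C{R\sqrt m},\qquad
w(y)\ge\tfrac12e^{-ay^2}\quad(y\in\R).\label{eq:w}
\end{gather}

All exponential tilts of $\mu$ have variance at most $1$, because $\nu$ also has
resolution $1$. By \eqref{eq:w} and Chebyshev's inequality,
$\mu([-4,4])\ge\frac14$. Therefore $\int e^{cx^2}\dd\mu\le C$. Define the functionals
\[
\fe(L)=\int xL\,\dd\mu,\qquad\fr(L)=\int(L'-xL)\,\dd\mu.
\]
Then $\fe(L^f)=\E[fx_i]$ and $\fr(L^f)=-\E[f(x_i+t_i)]$. In particular
$\fe(w)=\fr(w)=0$. The resolution assumption gives $\fr$ the following positivity
property.

\begin{lemma}\label{lem:pos}
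There is a nonnegative measure $\fk$ on $\mathbb C$ with
$\int e^{c|z|^2}\dd\fk\le C$, such that $\fr(L)=\int L'\,\dd\fk$ whenever
$\int L\,\dd\mu=0$.
\end{lemma}

\pf{Lemma \ref{lem:pos}}
Let $X\sim\mu$, let $G,G'$ be independent standard normal variables, and put
$\zeta=X+G$. The derivative of $\E[X\mid\zeta]$ in $\zeta$ is
$\Var(X\mid\zeta)\le\frac12$. So $g(\zeta)=\zeta-2\E[X\mid\zeta]$ is nondecreasing
and $1$-Lipschitz.

Put $\tilde L(y)=\E L(y+\mathrm iG')$. The mean value property gives
$\E[\tilde L(\zeta)\mid X]=L(X)$, and likewise for $L'$. Hence
$\E L'(X)=\E[\tilde L(\zeta)G]$ and $\E[XL(X)]=\E[\tilde L(\zeta)X]$. This gives
$\fr(L)=\E[\tilde L(\zeta)g(\zeta)]$, which is a covariance because
$\E\tilde L(\zeta)=0$. Let $\zeta'$ be an independent copy of $\zeta$, and let $\vartheta$
be uniform on $[0,1]$. Then
\[
\fr(L)=\E\Big[\tfrac12(\zeta-\zeta')\big(g(\zeta)-g(\zeta')\big)\,
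L'\big(\vartheta\zeta+(1-\vartheta)\zeta'+\mathrm iG'\big)\Big].
\]
The weight in front of $L'$ lies between $0$ and $(\zeta-\zeta')^2/2$. This formula
defines $\fk$.\epf

The constants so far do not depend on $K$. We now fix $K$ so that, for $\mu$ and for
$\fk$, the integral of $e^{c|z|^2/2}$ over $\{|z|>\omega\}$ is $O(\tau^3)$. By
\eqref{eq:crude} and \eqref{eq:w}, each integrand that we truncate below is
$O(e^{c|z|^2/2})$ times the relevant norms. So restricting it to $\{|z|\le\omega\}$
costs $O(\tau^3)$ times those norms.

Given $L$, write $\Phi=L/w$. Then $|\Phi|\le C\|L\|_*$ for $|z|\le3R$, and
$|\Phi'|\le C\|L\|_*/R$ for $|z|\le2R$. We measure the nonlinearity of $\Phi$ by
\[
[L]=\sup_{|z|\le\omega}|\Phi'(z)-\Phi'(0)|+\frac\tau{\hat v}\|L\|_*.
\]
For complex $\xi$ with $|\xi|\le R$, define
\[
\Theta_\xi(L)=\int L(x-\xi)\,(x-b_\xi)\,\mu(\dd x),\qquad
\text{where $b_\xi$ is chosen so that }\Theta_\xi(w)=0.
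\]
By \eqref{eq:w}, $\int w(x-\xi)\,\dd\mu=1+O(m^{-1/2})$. Since
$\int xw\,\dd\mu=0$, \eqref{eq:w} also gives
\begin{equation}\label{eq:b}
|b_\xi|\le C\sqrt{\hat v/m},\qquad|\Theta_\xi(L)|\le C\sqrt{\hat v}\,\|L\|_*.
\end{equation}

\begin{lemma}\label{lem:inv}
$\displaystyle\hat v\,[L]\le\frac Cm\sup_{|\xi|\le R}|\Theta_\xi(L)|+C\tau\|L\|_*$.
\end{lemma}

\pf{Lemma \ref{lem:inv}}
Let $\Theta^*$ be the supremum, and let $M(r)=\max_{|z|\le r}|\Phi'(z)|$. Take
$|\xi|\le r\le R-10\omega$. Since $\Theta_\xi(w)=0$,
\[
\Theta_\xi(L)=\int_{|x|\le\omega}\big(\Phi(x-\xi)-\Phi(-\xi)\big)\,w(x-\xi)\,
(x-b_\xi)\,\dd\mu+O(\tau^3\|L\|_*).
\]
By Cauchy's estimate for $\Phi''$, the first factor differs from $x\Phi'(-\xi)$ by
at most $x^2M(r+10\omega)/(18\omega)$. By \eqref{eq:w} and \eqref{eq:b},
\[
\int_{|x|\le\omega}x(x-b_\xi)w(x-\xi)\,\dd\mu=v+O\Big(\frac{\hat v}{\sqrt m}\Big),
\qquad\int_{|x|\le\omega}x^2|x-b_\xi||w(x-\xi)|\,\dd\mu\le2\omega v.
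\]
Solve for $v\Phi'(-\xi)$, add $\tau|\Phi'(-\xi)|\le C\tau\|L\|_*$, and maximise over
$\xi$. For large $m$ this gives
\[
\hat vM(r)\le\Theta^*+C\tau\|L\|_*+e^{-1}\,\hat vM(r+10\omega).
\]
Iterate $m$ times, starting from $r=R/2$. As $M(R)\le C\|L\|_*$, we get
$\hat vM(R/2)\le2\Theta^*+C\tau\|L\|_*$. Finally, Cauchy's estimate gives
$|\Phi'(z)-\Phi'(0)|\le M(R/2)/m$ for $|z|\le\omega$.\epf

We next represent the functionals $\Theta_\xi$ by almost orthogonal random
variables. Let $S=A^{1/2}x+\sqrt m\,G$, where $G$ is a standard normal vector
independent of $x$. Put
\[
\varepsilon_i^\xi=\exp\Big(\xi(A^{1/2}S)_i-\tfrac12(1+m)A_{ii}\xi^2\Big),\qquad
\chi_i^\xi=\varepsilon_i^\xi\,(x_i-b_{i,\xi}).
\]
Integrating out $G$ gives
\[
\E[\varepsilon_i^\xi\mid x]=\frac{\rho(x-\xi e_i)}{\rho(x)},\qquad
\E[\varepsilon_i^\xi\varepsilon_j^{\xi'}\mid x]
=e^{(1+m)A_{ij}\xi\xi'}\,\frac{\rho(x-\xi e_i-\xi'e_j)}{\rho(x)}.
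\]
Hence, for $f$ not depending on $x_i$ and for $j\ne i$,
\begin{equation}\label{eq:rep}
\Theta_{i,\xi}(L_i^f)=\E[f\chi_i^\xi],\qquad
(\Theta_{i,\xi}\otimes\Theta_{j,\xi'})Z_{ij}
=e^{-(1+m)A_{ij}\xi\xi'}\,\E[\chi_i^\xi\chi_j^{\xi'}].
\end{equation}
In particular $\E\chi_i^\xi=0$.

\begin{lemma}\label{lem:orth}
For all complex $\alpha_i$ and $\xi_i$ with $|\xi_i|\le R$,
\[
\E\Big|\sum_i\alpha_i\chi_i^{\xi_i}\Big|^2\le C\sum_i|\alpha_i|^2\hat v_i.
\]
\end{lemma}

\pf{Lemma \ref{lem:orth}}
Write $\chi_i=\chi_i^{\xi_i}$. With $s=2\operatorname{Re}\xi_i$ we have
$|\varepsilon_i^{\xi_i}|^2\le C\varepsilon_i^s$. So
\[
\E|\chi_i|^2\le C\int w_i(x-s)\,|x-b_{i,\xi_i}|^2\,\dd\mu_i\le C\hat v_i.
\]

Given $S$, the law of $x$ is a member of $\cC(n,(1+1/m)a)$ with matrix $(1+1/m)A$.
It is therefore $(2,8)$-regular, and $\Cov(A^{1/2}x\mid S)\preceq8I$. The negative
log-density of $S$ has Hessian
$I/m-\Cov(A^{1/2}x\mid S)/m^2\succeq I/(2m)$. For $F=F(x,S)$,
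\[
\nabla\E[F\mid S]=\E[\nabla_SF\mid S]+\tfrac1m\Cov(F,A^{1/2}x\mid S).
\]
The last covariance has squared norm at most $8\Var(F\mid S)$. By {\bf (F1)} and the
law of total variance, for $m\ge32$,
\begin{equation}\label{eq:joint}
\Var F\le2\,\E\Var(F\mid S)+4m\,\E|\nabla_SF|^2.
\end{equation}
For complex $F$, apply this to the real and imaginary parts.

Keep the $\xi_i$ fixed. Let $\lambda\le n$ be the least constant for which
$\E|\sum_i\alpha_i\chi_i|^2\le\lambda\sum_i|\alpha_i|^2\E|\chi_i|^2$ for all
$\alpha$. Take $F=\sum_i\alpha_i\chi_i$. Given $S$, this is a sum of functions of
single coordinates, so $\E\Var(F\mid S)\le2\sum_i|\alpha_i|^2\E|\chi_i|^2$. Each
derivative $\partial_{S_l}F=\sum_i\alpha_i\xi_i(A^{1/2})_{il}\chi_i$ has the same
form as $F$. Hence
$\E|\nabla_SF|^2\le\lambda aR^2\sum_i|\alpha_i|^2\E|\chi_i|^2$. Now
\eqref{eq:joint} gives $\lambda\le4+4maR^2\lambda\le4+\lambda/2$. So
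$\lambda\le8$.\epf

\begin{lemma}\label{lem:one}
Let $f$ and $f_i$ be square integrable, where $f_i$ does not depend on $x_i$. Then
\[
\sum_i\hat v_i\,[L_i^{f_i}]^2\le\frac C{m^2}
\Big(\|f\|_2^2+\sum_i\|f-f_i\|_2^2\Big).
\]
\end{lemma}

\pf{Lemma \ref{lem:one}}
For each $i$ choose $\xi_i$ attaining the supremum in Lemma \ref{lem:inv}. By
\eqref{eq:rep}, \eqref{eq:crude} and $\E|\chi_i^{\xi_i}|^2\le C\hat v_i$,
\[
\sqrt{\hat v_i}\,[L_i^{f_i}]\le\frac Cm\left(
\frac{|\E[f\chi_i^{\xi_i}]|}{\sqrt{\hat v_i}}+\|f-f_i\|_2\right)
+C\sqrt\tau\,\|f_i\|_2.
\]
The dual form of Lemma \ref{lem:orth} is
$\sum_i|\E[f\chi_i^{\xi_i}]|^2/\hat v_i\le C\|f\|_2^2$. Square, sum over $i$ and use
$n\tau\le m^{-2}$.\epf

\noindent{\bf Sums of functions of single coordinates.} Let
$F=\sum_i\phi_i(x_i)$, where $\E\phi_i=0$ and $\sum_i\|\phi_i\|_2^2=1$. We show that
$\Var F\le1+C/m$. Put
\[
L_i=L_i^{F-\phi_i},\qquad\Phi_i=L_i/w_i,\qquad
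h_i=\E[F\mid x_i]=\phi_i+\Phi_i,\qquad\theta_i=\E[Fx_i].
\]
By $(2,8)$-regularity, $\Var F\le2$ and
$\sum_i\|h_i\|_2^2=\E[F\sum_ih_i]\le2(\sum_i\|h_i\|_2^2)^{1/2}$. So
$\sum_i\|h_i\|_2^2\le4$. By Lemma \ref{lem:one}, the numbers
$\epsilon_i=\sqrt{\hat v_i}\,[L_i]$ satisfy $\sum_i\epsilon_i^2\le C/m^2$.

The definition of $[L_i]$ gives
$\|\Phi_i(x_i)-\Phi_i(0)-\Phi_i'(0)x_i\|_2\le C\epsilon_i$. Therefore
\begin{equation}\label{eq:si}
\Var F-1=\sum_i\E[\phi_i\Phi_i]\le\sum_i\E[h_i\Phi_i]
\le\sum_i\Phi_i'(0)\theta_i+\frac Cm.
\end{equation}
Since $\E[t_i\mid x_i]=-(w_i'/w_i)(x_i)$, we also have
\begin{align*}
(A\theta)_i=\E[Ft_i]&=-\int(L_i'+\phi_iw_i')\,\dd\mu_i
=-\E\,\Phi_i'(x_i)-\E\big[h_i\,(w_i'/w_i)(x_i)\big]\\
&=-\Phi_i'(0)+O\big([L_i]+\|h_i\|_2/m\big).
\end{align*}
The last step uses \eqref{eq:w}. As $|\theta_i|\le\sqrt{\hat v_i}\|h_i\|_2$, the
last sum in \eqref{eq:si} is at most $-\theta^\tp A\theta+C/m\le C/m$. This proves
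the first half of $(1+C/m,2)$-regularity.

\medskip\noindent{\bf The covariance matrix.} For each coordinate define
\[
\sigma=\fr(zw)=1-\E[x_i(x_i+t_i)],\qquad\hat\sigma=\sigma_++\tau,\qquad
q=\frac{\sigma_+}{\hat v},\qquad\fn=\fr-q\,\fe.
\]
Let $T=I+A+\diag(q_i)$. For $f$ not depending on $x_i$,
\begin{equation}\label{eq:n}
\fn_i(L_i^f)=-\E[f\,(Tx)_i].
\end{equation}

\begin{lemma}\label{lem:n}
We have $-\tau^2\le\sigma\le C$ and $|\fn(L)|\le C\hat\sigma\,[L]$. Moreover,
$\hat\sigma\le C(\min(q,1)+\tau)$ and $\hat\sigma^2/\hat v\le C(q+\tau)$.
\end{lemma}

\pf{Lemma \ref{lem:n}}
Let $s(L)=\sup_{|z|\le\omega}|\Phi'|$, $\bar\Phi=\int L\,\dd\mu$ and
$L_0=L-\bar\Phi w$. Then $\fr(L)=\fr(L_0)$ and $\int L_0\,\dd\mu=0$. For
$|z|\le\omega$ we have $|\Phi(z)-\bar\Phi|\le2\omega s(L)+O(\tau^3\|L\|_*)$. Also
$L_0'=w\Phi'+w'(\Phi-\bar\Phi)$. By Lemma \ref{lem:pos} and \eqref{eq:w},
\[
\fr(L)=\int_{|z|\le\omega}\Phi'\,\dd\fk
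+O\big(m^{-1/2}\,\fk(\mathbb C)\,s(L)\big)+O(\tau^3\|L\|_*).
\]
For $L=zw$ this reads $\sigma=(1+O(m^{-1/2}))\,\fk(\mathbb C)+O(R\tau^3)$. Hence
$-\tau^2\le\sigma\le C$ and $\fk(\mathbb C)\le2\hat\sigma$.

Next, $|\fe(L)|=|\int x(\Phi(x)-\Phi(0))w\,\dd\mu|\le v\,s(L)+O(\tau^3\|L\|_*)$.
Since $qv\le\sigma_+$ and $q\le C/\tau$, we obtain
\[
|\fn(L)|\le C\hat\sigma\,s(L)+C\tau^2\|L\|_*.
\]
Apply this to $L-\Phi'(0)zw$, whose norm is at most $C\|L\|_*$. The remaining term
is $\Phi'(0)\fn(zw)$, where
\begin{equation}\label{eq:nzw}
\fn(zw)=\sigma-qv=\sigma_+\tau/\hat v-\sigma_-,\qquad0\le\sigma_-\le\tau^2.
\end{equation}
As $\tau^2\le C\hat\sigma\tau/\hat v$, the bound on $\fn(L)$ follows. The last two
claims follow from $\sigma_+=q\hat v\le C$ and $\tau\le\hat v\le9$.\epf

We now prove that
\begin{equation}\label{eq:tap}
T\Sigma T\preceq T+\tfrac12\diag(q_i)+C\tau I.
\end{equation}
Note that $\fn_i(L)=\int(L'-(1+q_i)xL)\,\dd\mu_i$. Differentiating $\rho$ twice gives
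\[
(T\Sigma T-T)_{ii}=\fn_i(w_i')-(1+q_i)\,\fn_i(zw_i),\qquad
(T\Sigma T-T)_{ij}=(\fn_i\otimes\fn_j)Z_{ij}\quad(i\ne j).
\]

Consider the diagonal first. By \eqref{eq:nzw}, $-(1+q)\fn(zw)\le\tau^2$, because
$q=0$ when $\sigma<0$. By \eqref{eq:crude} and \eqref{eq:w},
$[w']\le C/m+C\tau/\hat v$. So Lemma \ref{lem:n} shows that the $i$th diagonal entry
is at most $Cq_i/m+C\tau$.

For the off-diagonal part, fix a real vector $\alpha$ and put
$g_i=|\alpha_i|\hat\sigma_i/\sqrt{\hat v_i}$. By Lemma \ref{lem:n},
$|g|^2\le C\sum_i(q_i+\tau)\alpha_i^2$. By Lemmas \ref{lem:inv} and \ref{lem:n},
\begin{equation}\label{eq:replace}
|\alpha_i\fn_i(L)|\le\frac Cm\,\frac{g_i}{\sqrt{\hat v_i}}
\sup_{|\xi|\le R}|\Theta_{i,\xi}(L)|+Cg_i\sqrt\tau\,\|L\|_*.
\end{equation}
By \eqref{eq:b}, the functionals $\alpha_i\fn_i$ and
$g_i\hat v_i^{-1/2}\Theta_{i,\xi}$ have norm at most $Cg_i$. For each $i$, apply
\eqref{eq:replace} to $L(z)=\sum_{j\ne i}\alpha_j\fn_j(Z_{ij}(z,\cdot))$. By
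\eqref{eq:crude} this function has norm at most $C\sum_jg_j$. Choose a maximising
$\xi_i$, and a phase that removes the absolute value. Then do the same in the second
variable. This produces points $\xi_i,\xi_i'$ and complex numbers $\beta_i,\beta_i'$
of modulus $g_i/\sqrt{\hat v_i}$ such that
\[
\Big|\sum_{i\ne j}\alpha_i\alpha_j(\fn_i\otimes\fn_j)Z_{ij}\Big|
\le\frac C{m^2}\Big|\sum_{i\ne j}\beta_i\beta_j'\,
e^{-(1+m)A_{ij}\xi_i\xi_j'}\,\E\big[\chi_i^{\xi_i}\chi_j^{\xi_j'}\big]\Big|
+Cn\sqrt\tau\,|g|^2.
\]
Here we used \eqref{eq:rep}.

Since $A$ is a Gram matrix, expanding the exponential gives a factorisation
\[
e^{-(1+m)A_{ij}\xi_i\xi_j'}=\sum_ly_{il}\,y'_{jl},\qquad
\sum_l|y_{il}|^2\le2,\quad\sum_l|y'_{jl}|^2\le2.
\]
Indeed, both sums are at most $e^{(1+m)aR^2}$. By the Cauchy--Schwarz inequality and
Lemma \ref{lem:orth}, the sum over all pairs $(i,j)$ has modulus at most
\[
\sum_l\Big\|\sum_i\beta_iy_{il}\chi_i^{\xi_i}\Big\|_2\,
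\Big\|\sum_j\beta_j'y'_{jl}\chi_j^{\xi_j'}\Big\|_2\le C|g|^2.
\]
The terms with $i=j$ also contribute at most $C|g|^2$. Since
$n\sqrt\tau\le m^{-2}$, the off-diagonal part of $\alpha^\tp(T\Sigma T-T)\alpha$ is
at most $Cm^{-2}\sum_i(q_i+\tau)\alpha_i^2$. This proves \eqref{eq:tap}.

In particular $T\Sigma T\preceq2T$, so
$\Sigma\preceq2T^{-1}\preceq2(I+A)^{-1}$. The proof of Proposition \ref{prop:boot}
is complete.\epf

\subsection{Remaining proofs}

\pf{Lemma \ref{lem:double}}
Consider a measure of the form \eqref{eq:class} on $\R^k$. Let $V_j$ be the average
of $\E\Var(f\mid x_{W^c})$ over all sets $W$ of $j$ coordinates. Thus $V_k=\Var f$
and $V_1=\cE(f)/k$. By duality, the first inequality in the definition of regularity
implies $\sum_i\Var\E[f\mid x_i]\le\eta\Var f$. If it holds for all conditional laws
of $j$ coordinates, the law of total variance gives
\begin{equation}\label{eq:ltg}
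V_{j-1}\ge(1-\eta/j)\,V_j.
\end{equation}
For $k\le n$ we conclude that
\[
\cE(f)\ge k\prod_{j=2}^k\Big(1-\frac\eta j\Big)\Var f
=\prod_{j=2}^k\Big(1-\frac{\eta-1}{j-1}\Big)\Var f\ge\tfrac34\Var f.
\]

Now let $n<k\le2n-1$. Put $H_W=\sum_{i\in W}(I-Pr_i)$, and let $H$ be the sum over
all coordinates. If $|W|=n$, the inequality just proved applies to the conditional
laws given $x_{W^c}$. So $H_W^2\succeq\frac34H_W$. Each $I-Pr_i$ is a projection, so
averaging over $W$ gives
\[
\frac nkH+\frac{n(n-1)}{k(k-1)}(H^2-H)\succeq\frac34\cdot\frac nkH.
\]
Hence $H^2\succeq H/2$. The measure is equivalent to a product measure, so the
kernel of $H$ consists of the constants. Therefore $\Var f\le2\cE(f)$. Applied to
$f=\sum_i\phi_i(x_i)$, this gives the first inequality of $(2,8)$-regularity
throughout $\cC(2n-1,a)$.

We may now use \eqref{eq:ltg} with $\eta=2$. It gives
$V_n\ge\frac{n(n-1)}{k(k-1)}V_k\ge V_k/4$. Take $f=\theta\cdot x$ and $P=I+A$. For
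$|W|=n$, the assumption gives
\[
\Var(f\mid x_{W^c})\le2\,\theta_W^\tp(P_{WW})^{-1}\theta_W
\le2\,\theta^\tp P^{-1}\theta.
\]
So $\Sigma\preceq8P^{-1}$.\epf

\pf{Theorem \ref{thm:local}}
All members of $\cC(2,a_m)$ are $(2,8)$-regular. The first inequality is trivial for
two coordinates. For the second, $P=I+A\preceq2I$, so
$(\bigotimes_i\nu_i)*N(0,P^{-1})$ is log-concave by Pr\'ekopa's theorem. The Hessian
of its log-density at the origin is $P\Sigma P-P$. Hence $\Sigma\preceq P^{-1}$.

Put $n_j=2^j+1$. Proposition \ref{prop:boot} and Lemma \ref{lem:double} show by
induction that all members of $\cC(n_j,(1+1/m)^{-j}a_m)$ are $(2,8)$-regular, as
long as $n_j\le2d$. Their numerical hypotheses hold when $C_0$ is large. For the
first $j$ with $n_j\ge d$ we have $n_j\le2d$ and $(1+1/m)^{j+1}\le3$. So the
assumption of Proposition \ref{prop:boot} holds with $n=n_j$ and $a=a_m/3$.
Everything in Section \ref{sec:boot} therefore applies to our measure, once it is
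centred. Part (a) follows from Lemma \ref{lem:double}.

\smallskip{\it Part} (b). Put $B=A+\diag(q_i)$, so that $T=I+B$. Since
$A\succeq\sqrt\tau I$, \eqref{eq:tap} gives $T\Sigma T\preceq I+\frac32B$. Hence
\[
\Sigma\preceq(I+\tfrac32B)(I+B)^{-2}\preceq(I+\tfrac12B)^{-1}
\preceq(I+\tfrac12A)^{-1}.
\]
This also shows that $N\succeq\frac12BT^{-1}$. For $y=T^{-1}u$ we have
$u^\tp BT^{-1}u=|u-y|^2+y^\tp By$. So
\begin{equation}\label{eq:defect}
|u-y|^2+\sum_i(q_i+\tau)y_i^2\le2\,u^\tp Nu.
\end{equation}

{\it Part} (c). Let $\E f=0$, $f_i=Pr_if$ and $L_i=L_i^{f_i}$. The function
$(Tx)_i-T_{ii}x_i$ does not depend on $x_i$. So \eqref{eq:n} gives
\begin{equation}\label{eq:resp}
\E[f\,(Tx)_i]=T_{ii}\Gamma_i(f)-\fn_i(L_i).
\end{equation}
Since $u\cdot x=\sum_iy_i(Tx)_i$, the difference to be estimated in (c) equals
\[
\sum_i\big((1+A_{ii})(y_i-u_i)+q_iy_i\big)\Gamma_i(f)-\sum_iy_i\,\fn_i(L_i).
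\]
We have $|\Gamma_i(f)|\le\sqrt{v_i}\,\|f-f_i\|_2$ and $q_i^2v_i\le Cq_i$. By
\eqref{eq:defect}, the square of the first sum is at most $C(u^\tp Nu)\cE(f)$. By
Lemma \ref{lem:n}, the square of the second is at most
\[
C\sum_i(q_i+\tau)y_i^2\cdot\sum_i\hat v_i[L_i]^2.
\]
By \eqref{eq:defect}, Lemma \ref{lem:one} and part (a), this too is at most
$C(u^\tp Nu)\cE(f)$.

\smallskip{\it Part} (d). Take $f=x_i$ in \eqref{eq:resp}. The left side equals
$1-\fn_i(zw_i)$, which is at least $1-\hat\sigma_i$ by \eqref{eq:nzw}. Also
$[L_i]\le C\|L_i\|_*\le C$. By Lemma \ref{lem:n},
$T_{ii}\bar v_i\ge1-C\hat\sigma_i$. As $\tau\le A_{ii}$, it follows that
\[
1-\bar v_i\le1-1/T_{ii}+C\hat\sigma_i\le C\big(A_{ii}+\min(q_i,1)\big).
\]
Finally, \eqref{eq:defect} gives
$\sum_i\min(q_i,1)u_i^2\le2|u-y|^2+2\sum_iq_iy_i^2\le4u^\tp Nu$.\epf

\pf{Lemma \ref{lem:grid}}
Let $\delta\ge s$. Consider the probability measure proportional to
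$e^{-(x-y)^2/(2\delta^2)}$ on the full grid $x_0+s\mathbb Z$. By Poisson summation,
its normalising constant is proportional to
\[
\psi(y)=1+2\sum_{k\ge1}e^{-2\npi^2k^2\delta^2/s^2}\cos\big(2\npi k(y-x_0)/s\big).
\]
Its variance is therefore
\begin{equation}\label{eq:ripple}
\delta^2+\delta^4(\log\psi)''(y)=\delta^2\big(1+O(e^{-\delta^2/s^2})\big).
\end{equation}
Let $\nu$ have log-concave weights on this grid, and consider the law proportional
to $e^{hx-x^2/(2\delta^2)}\nu$. Choose $y$ so that the two laws have the same mean.
Their ratio is log-concave, so the tilt of $\nu$ is smaller in the convex order
\cite{Whitt}. Its variance is thus at most \eqref{eq:ripple}.

Rescale so that $J_{ii}=1$. Write the target in the form \eqref{eq:target} with
\[
J'=J-\frac1{2\kappa}I,\qquad\nu_i'=e^{-x^2/(4\kappa)}\nu_i.
\]
Then $J/2\preceq J'\preceq J$ and $\kappa'\le2\kappa$. Let $c_0'\le1$ be a constant
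for which the theorem is assumed to hold. Put
\[
\delta^2=\frac{c_0'}{\log^4(4d\kappa)},\qquad
\delta_*^2=\frac{\delta^2}{1+\delta^2/(2\kappa)}\ge\frac{\delta^2}2.
\]
The measure $\nu_i'$ has resolution $\delta$ if all laws proportional to
$e^{hx-x^2/(2\delta_*^2)}\nu_i$ have variance at most $\delta^2$. Let $c_0$ be small.
Under {\bf (A1)} this holds because $\delta_i\le\delta_*$. Under {\bf (A2)} it holds
by \eqref{eq:ripple}, because $s_i\le\delta_*$ and
$Ce^{-\delta_*^2/s_i^2}\le\delta^2/(2\kappa)$.

The assumed case of the theorem now applies to $J'$ and the $\nu_i'$. Part (i) does
not depend on how the target is written. Parts (ii) and (iii) follow from
$\gamma_{J'}(p)\ge\gamma_J(p)/2$ and $2(J')^{-1}\preceq4J^{-1}$.\epf

\pf{Proposition \ref{prop:counter}}
We have $J_{ii}=ad/(d+1)$ and $\lambda_{\min}(J)=a/(d+1)$, so $\kappa=d$. Write
$t=\sum_ix_i$. Then
\begin{equation}\label{eq:cw}
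x^\tp Jx=a\Big(|x|^2-\frac{t^2}{d+1}\Big)
=a\min_y\Big(\sum_i(x_i-y)^2+y^2\Big).
\end{equation}
By Poisson summation,
\[
\psi_a(y):=\sum_{x\in\mathbb Z+1/2}e^{-a(x-y)^2/2}
=\sqrt{\frac{2\npi}a}\Big(1+2\sum_{k\ge1}(-1)^ke^{-2\npi^2k^2/a}\cos2\npi ky\Big).
\]
Since $e^{-2\npi^2/a}\ge d^{-1/2}$, we have
\[
\psi_a(0)\le\sqrt{2\npi/a},\qquad
\psi_a(\tfrac12)\ge(1+2d^{-1/2})\sqrt{2\npi/a}.
\]
Taking $y=\frac12$ in \eqref{eq:cw} shows that the normalising constant of $\pi$ is
at least $e^{-a/8}\psi_a(\frac12)^d$. So, for large $d$,
\[
\pi\big(|t|\le\sqrt d\big)\le e^a\big(\psi_a(0)/\psi_a(\tfrac12)\big)^d
\le e^{-\sqrt d}.
\]
The full conditionals are discrete Gaussians with precision $J_{ii}$. In
stationarity, a step longer than $\sqrt d$ therefore has probability at most
$Ce^{-cad}\le e^{-\sqrt d}$. The indicator $f$ of $\{t>0\}$ can change only at such
a step, or from a state with $|t|\le\sqrt d$. Hence $\cE_p(f)\le e^{-\sqrt d}$. By
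symmetry $\Var f\ge\frac15$, and the bound on $\Gap(p)$ follows.

To bound $\PG$, replace the minimum in \eqref{eq:cw} by a Gaussian integral over
$y$. This gives $\sum_xe^{-x^\tp Jx/4}\le\sqrt{d+1}\,(\max_y\psi_{a/2}(y))^d$. So
$\E e^{x^\tp Jx/4}\le3^d$ for large $d$. By Jensen's inequality
$\E[x^\tp Jx]\le5d$, and hence $\tr\Sigma\le5d(d+1)/a$. By \eqref{eq:ripple},
$1/Q_{ii}\ge\E\Var(x_i\mid x_{-i})\ge1$. For the uniform scan we conclude that
$\PG\ge1/(d\tr\Sigma)\ge d^{-4}$.\epf

\end{document}
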